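# On the estimation of the second order parameter and of extreme quantiles for Weibull tail-distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weibull tail-distributions are light-tailed laws which include the Gaussian and Gamma distributions. The bias of the usual estimators of their tail-coefficient θ is driven by a second order parameter ρ < 0, which is commonly set to −1 rather than estimated. We show that ρ can be estimated consistently over the whole second order model from the $k_n$ largest of n independent observations if and only if $\liminf \log k_n/\log n>0$.

We then assume that a Hall-type expansion with third order parameter β < 0 holds in a complex sector of known half-angle $w\ge 0$. The case $w=0$ is a real-variable assumption, and the Gaussian distribution allows any $w<3\pi/2$. The minimax rates are $(\log n)^{\beta(1+2w/\pi)}$ for ρ and $(\log n)^{(\rho+\beta)(1+2w/\pi)}$ for θ.

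Finally, suppose only that the log-quantile function, on the exponential scale, is holomorphic with at most linear growth in a sector of half-angle $w>0$. The quantile exceeded with probability $n^{-\tau}$, $\tau\ge1$, can then be estimated at a rate polynomial in n. The minimax exponent is obtained in closed form and is attained without knowing w.

**Keywords:** Extreme-value theory; Weibull tail-distribution; Second order parameter; Extreme quantile; Minimax rate; Analytic continuation.

**AMS Subject Classifications:** 62G32 - 62G30 - 62C20 - 30E05

## 1 Introduction

Extreme-value statistics aims at describing a distribution in a region where there are few observations or none. Let $X_1,\dots,X_n$ be independent random variables with cumulative distribution function F and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Let $V(x):=F^{\leftarrow}(1-e^{-x})$. Then F is called a Weibull tail-distribution if

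$$V(x)=x^{\theta}\ell(x), \tag{1}$$

where ℓ is slowly varying at infinity and θ > 0 is the Weibull tail-coefficient. Estimators of θ [3, 12] and of extreme quantiles [11] are studied under a second order condition: there exist ρ < 0 and a function $b(x)\to0$, ultimately of constant sign, such that for all λ > 0,

$$\lim_{x\to\infty}\frac1{b(x)}\log\frac{\ell(\lambda x)}{\ell(x)}=K_\rho(\lambda):=\frac{\lambda^\rho-1}{\rho}. \tag{2}$$

The convergence is then locally uniform, and |b| is regularly varying with index ρ, see [4], Chapter 3.

For heavy tails, many estimators of the second order parameter are available, see for instance [10, 13] and the recent account in [14]. Deme, Gardes and Girard [7] derived a large part of them from one invariance principle. They mention bias reduction for the Weibull tail-coefficient among their motivations, but their statistics are designed for heavy tails. To our knowledge, no estimator of ρ has been proved consistent under (1) and (2). The bias-reduced estimators of [8, 9] rely on the fixed value ρ = −1.

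The known rates in this model are logarithmic. This is the case for θ, see [15] for lower bounds. It is also the case for quantiles exceeded with probability $n^{-\tau}$, τ > 1, including in the more general models of [1, 22, 23].

In this paper, we determine when and how fast ρ can be estimated. The first ingredient is the principle of [7]. Let $h:=\log V$, λ > 1 and $R\to\infty$. Suppose that a random vector $T_n=(T_0,\dots,T_3)$ approximates the increments $h(\lambda^{i+1}R)-h(\lambda^iR)$ up to $o(b(R))$. Then

$$\frac{T_i-\theta\log\lambda}{b(R)}\longrightarrow K_\rho(\lambda)\lambda^{i\rho},\qquad i=0,\dots,3, \tag{3}$$

so that a location and scale invariant function of $T_n$ estimates ρ. For R proportional to log n, such a vector is provided by order statistics whose ranks are different powers of n. Ranks of this kind were used by de Valk [22] for first order parameters.

The second ingredient is a way to take R much larger than log n, that is, far beyond the sample maximum. For the usual distributions, h is holomorphic in a sector, and it can be extrapolated by a linear combination of log-order statistics. Stable analytic continuation is well studied in numerical analysis [2, 6, 20], and interpolation based on Blaschke products is classical in optimal recovery [17]. Here, the noise grows exponentially along the observed range, which leads to an equilibrium problem with an external field in the sense of [19]. We solve this problem explicitly, and the solution yields both the estimator and the matching lower bound for extreme quantiles.

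The main results are stated in Section 2. Two vectors $T_n$ are constructed in Section 3. Explicit estimators, confidence intervals and examples are given in Section 4, and Section 5 compares the rates with existing ones. Proofs are postponed to Section 6.

## 2 Main results

Throughout, $L:=\log n$. The first result requires nothing more than the second order condition.

**Theorem 1.** *Let $1\le k_n\le n$. There exist estimators depending only on the $k_n$ largest observations and converging in probability to ρ for every F satisfying (1) and (2) if and only if $\liminf \log k_n/\log n>0$.*

The usual bias conditions for Weibull tails force $k_n$ to grow at most like a power of log n. No method can estimate ρ consistently over the model from so few order statistics.

To discuss rates, let $M\ge2$ and, for $w>0$, consider the sector

$$S_w(M):=\{z:\ |z|>M,\ |\arg z|<w\}.$$

It is taken on the Riemann surface of the logarithm, so that $w>\pi$ is allowed. We set $S_0(M):=(M,\infty)$ and

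$$q:=2w/\pi.$$

Two conditions are introduced, the first one for $w>0$ and the second one for $w\ge0$ and β < 0. In both, V is positive on $(M,\infty)$.

**(C1)** The function h extends holomorphically to $S_w(M)$, where $|h(z)|\le M|z|$.

**(C2)** On $(M,\infty)$, one has $h=g+\eta$ with

$$g(x)=\theta\log x+d+x^\rho(d_0+d_1\log x).$$

Here $\theta,-\rho\in[1/M,M]$ and $|d|,|d_0|,|d_1|\le M$. Either $|d_1|\ge1/M$, or $d_1=0$ and $|d_0|\ge1/M$. The remainder η extends to $S_w(M)$, holomorphically if $w>0$, and satisfies $|\eta(z)|\le M|z|^{\rho+\beta}$ there.

The corresponding sets of distributions are denoted by $\mathcal A_w(M)$ and $\mathcal F_w(\beta,M)$. Condition **(C2)** implies (1) and (2). When $w>0$, it also implies **(C1)** with a larger M. The logarithmic term in g is needed for the Gaussian and Gamma distributions, see Paragraph 4.3.

**Theorem 2.** *Let $w\ge0$, $\beta<0$, $M\ge 2$, $\mathcal F=\mathcal F_w(\beta,M)$ and $H_n:=(\log n)^{1+2w/\pi}$.*

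*(i) There exist estimators $\hat\rho_n,\hat\theta_n$ and a constant C, which may depend on $(w,\beta,M)$, such that*

$$\sup_{F\in\mathcal F}\mathbb P\left(|\hat\rho_n-\rho|>CH_n^{\beta}\ \text{ or }\ |\hat\theta_n-\theta|>CH_n^{\rho+\beta}\right)\to0.$$

*(ii) There exists $c>0$ such that, for all estimators $\hat\rho_n,\hat\theta_n$,*

$$\liminf_{n\to\infty}\sup_{F\in\mathcal F}\mathbb P\left(|\hat\rho_n-\rho|\ge cH_n^{\beta}\right)\ge\frac12,\qquad \liminf_{n\to\infty}\sup_{F\in\mathcal F}\mathbb P\left(|\hat\theta_n-\theta|\ge cH_n^{\rho+\beta}\right)\ge\frac12.$$

The sample shows h(x) only up to $x\approx\log n$, but the rates are those one would get by observing h up to $H_n$. This suggests that the extreme quantile

$$Q_n(\tau):=F^{\leftarrow}(1-n^{-\tau})=V(\tau L)$$

can be estimated very accurately when $w>0$. Let us introduce

$$a:=\frac2\pi\int_0^{\pi/2}\sin^q\phi\,d\phi\in(0,1),\qquad \omega_w(\tau):=\frac1\pi\int_0^{\pi/2}\left(1-\frac{\tau}{a}\sin^q\phi\right)_+d\phi. \tag{4}$$

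The function $\omega_w(\tau)$ is positive, continuous in $(w,\tau)$ and non-increasing in τ. Dropping the positive part shows that

$$\omega_w(\tau)\ge(1-\tau)/2\ \text{ for all }\tau\ge0,\quad\text{with equality if }\tau\le a. \tag{5}$$

**Theorem 3.** *Let $\tau\ge1$.*

*(i) There exists an estimator $\hat Q_n$, depending neither on w nor on M, such that for all $w>0$, $M\ge2$ and $\varepsilon>0$,*

$$\sup_{F\in\mathcal A_w(M)}\mathbb P\left(\left|\log\frac{\hat Q_n}{Q_n(\tau)}\right|>n^{-\omega_w(\tau)+\varepsilon}\right)\to0.$$

*(ii) For all $w>0$, $\beta<0$, $M\ge2$, $\varepsilon>0$ and every positive estimator $\hat Q_n$,*

$$\liminf_{n\to\infty}\sup_{F\in\mathcal F_w(\beta,M)}\mathbb P\left(\left|\log\frac{\hat Q_n}{Q_n(\tau)}\right|>n^{-\omega_w(\tau)-\varepsilon}\right)\ge\frac12.$$

Thus $\omega_w(\tau)$ is the exact minimax exponent on $\mathcal F_w(\beta,M)$, and on $\mathcal A_w(M)$ for large M. For instance, $\omega_\pi(1)=1/(2\pi)$ and $\omega_\pi(2)=\sqrt3/(2\pi)-1/6\approx0.109$.

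We now describe how ρ and θ are computed from a vector $T_n$. Let

$$Z:=\frac{T_2-T_1}{T_1-T_0},\qquad D:=Z^2-\frac{T_3-T_2}{T_1-T_0},\qquad \hat r:=Z-\sqrt{D_+}\,\mathbb 1\{D>(\log R)^{-3}\}.$$

If $\hat r$ is undefined or outside (0,1), it is replaced by 1/2. The estimators are

$$\hat\rho:=\frac{\log\hat r}{\log\lambda},\qquad\hat\theta:=\frac{T_2-2\hat rT_1+\hat r^2T_0}{(1-\hat r)^2\log\lambda}. \tag{6}$$

The ratio Z is of Pickands type [18], and the correction $\sqrt D$ accounts for the logarithmic term in **(C2)**. The next result is deterministic.

**Lemma 1.** *Let $\lambda>1$ be fixed and $\mathcal E:=\max_{0\le i\le3}|T_i-h(\lambda^{i+1}R)+h(\lambda^iR)|$.*

*(i) Under (1) and (2), if $R\to\infty$ and $\mathcal E=o(b(R))$, then $\hat\rho\to\rho$ and $\hat\theta-\theta=o(b(R))$.*

*(ii) If $F\in\mathcal F_0(\beta,M)$, $\mathcal E\le KR^{\rho+\beta}$ and $R\ge R_0$, then $|\hat\rho-\rho|\le CR^\beta$ and $|\hat\theta-\theta|\le CR^{\rho+\beta}$. The constants $R_0$ and C depend only on $(K,\lambda,\beta,M)$.*

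## 3 Examples of $T_n$ random variables

The first example is based on the empirical counterpart of h,

$$\hat h(x):=\log X_{n-k(x)+1,n},\qquad k(x):=\lceil ne^{-x}\rceil,$$

which is set to zero if the order statistic is not positive. We may write $X_i=V(E_i)$, where the $E_i$ are independent standard exponential random variables. Then $\hat h(x)=h(\hat x)$ with $\hat x:=E_{n-k(x)+1,n}$, provided $V(\hat x)>0$. Let $\sigma(x):=(e^x/n)^{1/2}$.

**Lemma 2.** *If $x\ge1$ and $L\sigma(x)\le1$, then $\mathbb P(|\hat x-x|>L\sigma(x))\le2e^{-L^2/3}$.*

For $t>0$ and $\lambda>1$ such that $\lambda^4t<1$, define

$$T_n^{(1)}:=\left(\hat h(\lambda^{i+1}R)-\hat h(\lambda^iR),\ i=0,\dots,3\right),\qquad R=tL. \tag{7}$$

The second example requires $w>0$ and some further notation. The function

$$m(y):=\frac1{\pi^2a}\int_{y^q}^a\operatorname{arcosh}\left(\frac{t^{1/q}}y\right)dt,\qquad 0<y\le a^{1/q},$$

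decreases continuously from +∞ to 0. Let $N:=\lceil L^2\rceil$, $e_n:=L^{-1/(2q)}$, and let Λ be one of the two numbers $\Lambda_\pm:=L(1\pm1/\log L)$. For $j=1,\dots,N$, set

$$\zeta_j:=m^{-1}(j/\Lambda),\qquad x_j:=L(\zeta_j+e_n)^q,\qquad B(\zeta):=\prod_{j=1}^N\frac{\zeta-\zeta_j}{\zeta+\zeta_j}.$$

Note that $\sqrt L<x_N<\dots<x_1=(a+o(1))L$. For $x\ge L$, let $y(x):=(x/L)^{1/q}-e_n$ and, with $y=y(x)$,

$$\mu_j(x):=\frac{2yB(y)}{(y^2-\zeta_j^2)B'(\zeta_j)},\qquad\tilde h_\pm(x):=\sum_{j=1}^N\mu_j(x)\frac{x}{x_j}\,\hat h(x_j). \tag{8}$$

The subscript ± refers to the choice of Λ. This is a linear combination of log-order statistics whose weights depend only on n, w and x.

**Lemma 3.** *Let $F\in\mathcal A_w(M)$. For $n\ge n_0$, with probability at least $1-e^{-L^2/4}$,*

$$|\tilde h_-(x)-h(x)|\le xL^C\exp\{-\Lambda_-\,\omega_w(x/L)\}\quad\text{for all }x\ge L.$$

*The constants $n_0$ and C depend only on $(w,M)$.*

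For any λ > 1, we then define

$$T_n^{(2)}:=\left(\tilde h_-(\lambda^{i+1}R_n)-\tilde h_-(\lambda^iR_n),\ i=0,\dots,3\right),\qquad R_n:=\frac{H_n}{(\log L)^{2q}}. \tag{9}$$

## 4 Applications

### 4.1 Explicit estimators of ρ and θ

For $i=1,2$, denote by $\hat\rho_n^{(i)}$ and $\hat\theta_n^{(i)}$ the estimators (6) computed from $T_n^{(i)}$.

**Corollary 1.** *Under (1) and (2), almost surely, $\hat\rho^{(1)}_n\to\rho$ and $\hat\theta^{(1)}_n-\theta=o(b(\log n))$. Moreover, these estimators satisfy Theorem 2(i) with $w=0$, for all β and M.*

**Corollary 2.** *Under (1), (2) and* **(C1)**, *almost surely, $\hat\rho^{(2)}_n\to\rho$ and $\hat\theta^{(2)}_n-\theta=o(b(R_n))$. Moreover, for the given $w>0$ and all β and M, these estimators satisfy Theorem 2(i) with $H_n$ replaced by $R_n$.*

Neither pair uses β or M. The first one is rate optimal when $w=0$. The second one is optimal up to a power of log log n when $w>0$.

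### 4.2 Confidence intervals for extreme quantiles

By Lemma 3, $\exp\tilde h_-(\tau L)$ attains the exponent of Theorem 3. With $\Lambda_+$, the exponent is unchanged, but the noise dominates the bias. To estimate its variance, let $k_j:=k(x_j)$, $\delta_n:=k_1^{-1/4}$, $\gamma_j:=\mu_j(\tau L)\tau L/x_j$ and

$$\hat s_n^2:=\sum_{l=1}^n\frac1{l^2}\Bigg(\sum_{j:\,k_j\le l}\gamma_j\,\frac{\hat h(x_j+\delta_n)-\hat h(x_j)}{\delta_n}\Bigg)^2.$$

**Theorem 4.** *Suppose* **(C1)** *holds and $\liminf_{x\to\infty}xh'(x)>0$. Let $\tau\ge1$ and $\tilde Q_n:=\exp\tilde h_+(\tau L)$. Then*

$$\frac1{\hat s_n}\log\frac{\tilde Q_n}{Q_n(\tau)}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\log\hat s_n}{\log n}\xrightarrow{\mathbb P}-\omega_w(\tau),\qquad n^\tau\big(1-F(\tilde Q_n)\big)\xrightarrow{\mathbb P}1.$$

Both assumptions follow from **(C2)** with $w>0$, since Cauchy's inequality then gives $xh'(x)\to\theta$. No intermediate sequence has to be selected. Note also that $k_1=n^{1-a+o(1)}$, so that the largest observations are not used. When $w=\pi$, one has $a=1/2$, and the top $n^{1/2+o(1)}$ values can be discarded at no cost in the exponent.

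### 4.3 Examples of distributions

Condition **(C2)** can be checked on the survival function.

**Lemma 4.** *Let $\rho<\beta<0$ and $\theta,\kappa>0$. Suppose that, for large y, $-\log(1-F(y))=v(1+\varphi(v))$ with $v=\kappa y^{1/\theta}$. Suppose also that φ is holomorphic in a sector $S_{w'}(M')$, where*

$$\varphi(v)=v^\rho(c_0+c_1\log v)+O(|v|^{\rho+\beta}),\qquad(c_0,c_1)\ne(0,0).$$

*Then, for every $w<w'$, there exists M such that $F\in\mathcal F_w(\beta,M)$, with parameters θ and ρ.*

**Example 1.** The incomplete Gamma function satisfies $\Gamma(\alpha,v)=v^{\alpha-1}e^{-v}(1+O(1/|v|))$ uniformly in $|\arg v|\le w'$, for each $w'<3\pi/2$, see [16], §8.11(i). The Gamma distribution with shape α ≠ 1 thus satisfies **(C2)** with θ = 1, ρ = −1, any β ∈ (−1,0) and any $w<3\pi/2$.

**Example 2.** For the standard Gaussian distribution, $1-F(y)=\Gamma(1/2,y^2/2)/(2\sqrt\pi)$ when $y>0$. The same conclusion holds with θ = 1/2. A non-zero mean μ adds $\log(1+\mu/V)$ to h, which gives ρ = −1/2 and any β ∈ (−1/2,0), in the same sectors.

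**Example 3.** For the lognormal distribution, h is the function V of Example 2. It is not a Weibull tail-distribution, but Theorem 3(i) and Theorem 4 apply with any $w<3\pi/2$.

## 5 Comparison with existing estimators

### 5.1 Illustration on the Gaussian distribution

For the standard Gaussian distribution, $b(x)\sim(\log x)/(4x)$. The classical estimators of θ therefore have a bias of order $\log\log n/\log n$. For any ε > 0, Corollary 1 gives an error $O((\log n)^{-2+\varepsilon})$. Corollary 2, with w close to 3π/2, gives $O((\log n)^{-8+\varepsilon})$ for θ and $O((\log n)^{-4+\varepsilon})$ for ρ.

The quantile estimators of [11] rest on the approximation $V(\tau L)\approx V(x)(\tau L/x)^\theta$ with $x\sim L$. Even if θ and V(x) are known, the relative error is of order b(L) when τ > 1. The resulting error on the logarithm of the exceedance probability is of order $Lb(L)$, which diverges in the Gaussian case. In contrast, $\tilde Q_n$ has a polynomially small error, and its exceedance probability is equivalent to the target $n^{-\tau}$.

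### 5.2 Concluding remarks

Polynomial rates are impossible for τ > 1 under **(C2)** with $w=0$. Indeed, start from $h(x)=\log x-x^\rho$ and add $x^{\rho+\beta}$ times a smooth step rising from 0 to 1 between $(1+\tau)L/2$ and τL. The distribution stays in the class and $h(\tau L)$ moves by $(\tau L)^{\rho+\beta}$, while the sample is unchanged with probability tending to one.

Our results have three limitations. Except in Theorem 3(i), a valid value of w has to be supplied in order to benefit from analyticity. The minimax risk for quantiles is identified only up to a factor $n^{o(1)}$. Finally, the statements are asymptotic, and no claim is made about the finite sample behavior of the weights (8).

## 6 Proofs

The letters c and C denote positive constants which may change from line to line. They do not depend on n, nor on F within the class under consideration. Inequalities are stated for n large enough. We write $\omega=\omega_w$ and $\sigma_j=\sigma(x_j)$.

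### 6.1 Consistency

**Proof of Lemma 1.** Let $r:=\lambda^\rho$.

(i) Convergence (3) gives $Z\to r$ and $D\to0$, and thus $\hat r\to r$. It also gives

$$T_2-2\hat rT_1+\hat r^2T_0=(1-\hat r)^2\theta\log\lambda+b(R)\{K_\rho(\lambda)(r-\hat r)^2+o(1)\},$$

which proves the statement on $\hat\theta$.

(ii) The first difference of the sequence $r^i(u+vi)$ is $r^i(u'+v'i)$, where $u'=(r-1)u+rv$ and $v'=(r-1)v$. Starting from $u=d_0+d_1\log R$ and $v=d_1\log\lambda$, and differencing twice, we obtain

$$T_i=\theta\log\lambda+R^\rho\{r^i(u'+v'i)+O(R^\beta)\},\qquad T_{i+1}-T_i=R^\rho\{u''r^i(1+\kappa i)+O(R^\beta)\},$$

with $\kappa:=v''/u''$. If $d_1=0$, then $|u''|\ge c$ and κ = 0. If $|d_1|\ge1/M$, then $|u''|\ge c\log R$ and $\kappa\sim\log\lambda/\log R>0$, uniformly. In both cases,

$$Z=r(1+\kappa)+O(R^\beta/|u''|),\qquad D=r^2\kappa^2+O(R^\beta/|u''|).$$

In the first case, the indicator in $\hat r$ vanishes for large R. In the second case, it equals one and $\sqrt D=r\kappa+O(R^\beta)$. Hence $\hat r=r+O(R^\beta)$, which gives the bound on $\hat\rho$. Finally,

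$$(1-\hat r)^2(\hat\theta-\theta)\log\lambda=R^\rho\{(r-\hat r)^2u'+2r(r-\hat r)v'+O(R^\beta)\}=O(R^{\rho+\beta}),$$

since $u'=O(\log R)$ and $v'=O(1)$. ∎

**Proof of Lemma 2.** Let $\nu:=ne^{-x}$ and $\varepsilon:=L/\sqrt\nu\le1$. If $\hat x>x+\varepsilon$, then a binomial variable with mean $\nu e^{-\varepsilon}$ is at least ν. If $\hat x<x-\varepsilon$, then a binomial variable with mean $\nu e^{\varepsilon}$ is at most ν. By Chernoff's inequality, the two probabilities are bounded by $\exp\{-\nu(e^{\mp\varepsilon}-1\pm\varepsilon)\}\le e^{-\nu\varepsilon^2/3}$. ∎

**Proof of Corollary 1.** At the five levels $x=\lambda^itL$, Lemma 2 gives $|\hat x-x|\le n^{-c}$ outside an event of probability at most $10e^{-L^2/3}$. This bound is summable in n. Since (2) is locally uniform and $n^{-c}=o(b(L))$, it follows that $\mathcal E=o(b(R))$ almost surely. On $\mathcal F_0(\beta,M)$, outside the same event, $|h(\hat x)-h(x)|\le Cn^{-c}+CR^{\rho+\beta}$. Lemma 1 concludes the proof. ∎

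**Proof of Theorem 1.** If the lower limit is positive, choose $t\in(0,1)$ such that $1-t<\liminf\log k_n/\log n$, and λ > 1 such that $\lambda^4t<1$. For large n, $T_n^{(1)}$ involves only the $k_n$ largest observations, and Corollary 1 applies.

Otherwise, take a subsequence along which $\log k_n/L\to0$, so sparse that the intervals

$$I_n:=(L-\log k_n-\sqrt L,\ L+\sqrt L]$$

are disjoint and contained in (1,∞). Let $\xi(x)=\log n$ on each such $I_n$ and $\xi(x)=x$ elsewhere. This function is non-decreasing and left-continuous, and $\xi(x)\sim x$. Hence, for $d\in[0,1]$ and ρ < 0,

$$h_{d,\rho}(x):=d+\log x-\xi(x)^\rho$$

defines a distribution satisfying (1) and (2), with $b(x)=-\rho x^\rho$.

The numbers of $E_i$ above the upper and lower endpoints of $I_n$ are binomial with means $e^{-\sqrt L}$ and $k_ne^{\sqrt L}$. Therefore, the $k_n$ largest $E_i$ belong to $I_n$ with probability tending to one. On this event,

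$$\log X_{n-i+1,n}=d-L^\rho+\log E_{n-i+1,n},\qquad i=1,\dots,k_n.$$

Now draw d uniformly on [0,1]. The laws of the $k_n$ largest observations under ρ = −1 and under ρ = −2 are then at total variation distance at most $L^{-1}+o(1)$ along the subsequence. By dominated convergence in d, a consistent estimator would converge in probability to −1 under the first law and to −2 under the second one. This is a contradiction. ∎

### 6.2 Extrapolation

The next lemma explains the choice of m. In view of (5), the product B matches the noise level at the points $x_j$. Let

$$B_i(y):=\prod_{j\ne i}\left|\frac{y-\zeta_j}{y+\zeta_j}\right|,$$

so that $|B(y)|\le B_i(y)$ for $y>0$, and $2\zeta_i|B'(\zeta_i)|=B_i(\zeta_i)$.

**Lemma 5.** *One has $\omega(\tau)\ge c\tau^{-1/q}$ for $\tau\ge1$. Moreover, for both choices of Λ and all $i\le N$:*

*(a) $B_i(y)\le L^Ce^{-\Lambda\omega(y^q)}$ for all $y\ge L^{-1/q}$;*

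*(b) $B_i(\zeta_i)\ge e^{-\Lambda\omega(\zeta_i^q)}$;*

*(c) $e^{-\Lambda\omega(y^q)}\le B(y)\le e^{-cL/y}$ for all $y\ge a^{1/q}$.*

**Proof.** The measure $-dm$ is a mixture of equilibrium measures of segments, a device which goes back to [5]. We first compute its potential. For $s>0$,

$$\int_0^{\pi/2}\log\left|\frac{1+s\sin\phi}{1-s\sin\phi}\right|\frac{d\phi}{\sin\phi}=\pi\arcsin(s\wedge1). \tag{10}$$

Indeed, for $s<1$, both sides vanish at 0 and have derivative $\pi(1-s^2)^{-1/2}$. Without the modulus, the integral therefore equals $\pi\arcsin s$ in the upper half-plane, by analytic continuation. Taking real parts and boundary values, by dominated convergence, gives (10) for $s\ge1$.

Next,

$$-s\,m'(s)=\frac1{\pi^2a}\int_{s^q}^a(1-s^2t^{-2/q})^{-1/2}dt=\frac{s^q}{\pi^2a}\int_1^{a/s^q}(1-u^{-2/q})^{-1/2}du\le C. \tag{11}$$

Fix $y>0$ and, for $v\ge0$, let

$$G(v):=\log\left|\frac{y+m^{-1}(v)}{y-m^{-1}(v)}\right|=\log\coth\left(\frac12\left|\log\frac{m^{-1}(v)}y\right|\right).$$

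Use the change of variable $s=m^{-1}(v)$, the first equality in (11), Fubini's theorem and $s=t^{1/q}\sin\phi$. Together with (10), they yield

$$\int_0^\infty G(v)dv=\frac1{\pi a}\int_0^a\arcsin\left(\frac{t^{1/q}}y\wedge1\right)dt=\frac1{\pi a}\int_0^{\pi/2}(a-y^q\sin^q\phi)_+d\phi=\omega(y^q). \tag{12}$$

The lower bound on ω follows from $\arcsin s\ge s$.

It remains to compare (12) with sums of the values $G(j/\Lambda)$. The function G is positive, increases up to $v_0:=m(y\wedge a^{1/q})$ and decreases afterwards.

If $y=\zeta_i$, then $v_0=i/\Lambda$. For $j\ne i$, $G(j/\Lambda)$ is at most Λ times the integral of G over the adjacent cell of length 1/Λ on the side of $v_0$. These cells do not overlap, which proves (b). The same argument with $v_0=0$ gives the lower bound in (c). The upper bound in (c) follows from $G(j/\Lambda)\ge2\zeta_j/y\ge2m^{-1}(1)/y$ for $j\le\Lambda$.

To prove (a), consider the closed cells $[(j-1)/\Lambda,j/\Lambda]$, $j\le N$. At most two of them contain $v_0$. On each of the others, G is bounded by its value at the endpoint nearest to $v_0$. These endpoints are distinct and belong to $\{1/\Lambda,\dots,N/\Lambda\}$. Consequently,

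$$\sum_{j\ne i}G(j/\Lambda)\ge\Lambda\omega(y^q)-\Lambda\int_JG-\Lambda\int_{N/\Lambda}^\infty G,$$

where J is a union of at most three cells. By (11), $G(v)\le\log\coth(c|v-v_0|)$, so that $\Lambda\int_JG\le C\log L$. For $y\ge L^{-1/q}$, (11) also gives $v_0\le C\log L$. Since $N/\Lambda\sim L$, the last term is $O(Le^{-cL})$. ∎

From (a), (c) and the continuity of ω, we obtain, for fixed τ ≥ 1,

$$B(y(\tau L))=n^{-\omega(\tau)+o(1)}. \tag{13}$$

**Lemma 6.** *Let $x\ge L$ and $y=y(x)$.*

*(a) If f is holomorphic on $S_w(\sqrt L/2)$ with $|f|\le K$, then $|f(x)-\sum_j\mu_j(x)f(x_j)|\le KB(y)$.*

*(b) If $\Lambda=\Lambda_-$, then $\sum_j|\mu_j(x)|\sigma_j\le B(y)e^{-cL/\log L}$.*

*(c) If $\Lambda=\Lambda_+$ and $x=\tau L$ with τ fixed, then $\sum_j|\mu_j(x)|\sigma_j\le B(y)n^{o(1)}$ and $|\mu_1(x)|\sigma_1\ge B(y)e^{cL/\log L}$.*

**Proof.** The map $z(\zeta):=L(\zeta+e_n)^q$ sends the closed right half-plane into $S_w(\sqrt L/2)$, with $z(y)=x$ and $z(\zeta_j)=x_j$. Apply the residue theorem on large right half-discs to

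$$\zeta\mapsto\frac{f(z(\zeta))}{B(\zeta)}\,\frac{2y}{\zeta^2-y^2},$$

which is $O(|\zeta|^{-2})$ at infinity. This gives

$$\frac{f(x)-\sum_j\mu_j(x)f(x_j)}{B(y)}=\frac1\pi\int_{\mathbb R}\frac{f(z(it))}{B(it)}\,\frac{y\,dt}{t^2+y^2}.$$

Since $|B(it)|=1$, (a) follows.

Next, (5) shows that $\sigma_j=\exp\{-L\omega(\zeta_j^q)+(x_j-L\zeta_j^q)/2\}$, where

$$0\le x_j-L\zeta_j^q\le CLe_n^{q\wedge1}=O(L^{1-c}),\qquad(1-a)/2\le\omega(\zeta_j^q)\le1/2.$$

Besides,

$$|\mu_j(x)|=\frac{4y\zeta_j}{y^2-\zeta_j^2}\,\frac{B(y)}{B_j(\zeta_j)}.$$

The first factor is bounded, because $y\ge1-e_n$ and $\zeta_j\le a^{1/q}<1$. Lemma 5(b) thus yields

$$|\mu_j(x)|\sigma_j\le B(y)\exp\{(\Lambda-L)\omega(\zeta_j^q)+O(L^{1-c})\}.$$

As $\Lambda_\pm-L=\pm L/\log L$, both upper bounds follow. For $j=1$ and $x=\tau L$, the first factor is also bounded from below, since $\zeta_1\to a^{1/q}$. Lemma 5(a) then gives $|\mu_1(x)|\sigma_1\ge B(y)L^{-C}e^{(\Lambda_+-L)(1-a)/2}$. ∎

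**Proof of Lemma 3.** Under **(C1)**, Cauchy's inequalities show that h′ and h″ are bounded on $[2M,\infty)$. By Lemma 2, if $x\ge\sqrt L$ and $L\sigma(x)\le1$, then

$$\mathbb P\left(|\hat h(x)-h(x)|\ge L^2\sigma(x)\right)\le2e^{-L^2/3}. \tag{14}$$

Apply (14) at $x_1,\dots,x_N$, and Lemma 6(a) and (b) to $f(z)=h(z)/z$. With probability at least $1-2Ne^{-L^2/3}$, we get $|\tilde h_-(x)-h(x)|\le(M+1)xB(y(x))$ for all $x\ge L$. Lemma 5(a) and $y(x)^q\le x/L$ conclude the proof. ∎

**Proof of Corollary 2.** For $x\in[R_n,\lambda^4R_n]$, Lemma 5 gives $\Lambda_-\omega(x/L)\ge c(\log L)^2$. By Lemma 3, outside events with summable probabilities, $\mathcal E$ is smaller than any fixed negative power of L. Both parts of Lemma 1 apply. ∎

### 6.3 Upper bounds and asymptotic normality

Say that a distribution $F^*$, with log-quantile function $h^*$, *fits* the data on a finite set $\mathcal X$ if $|h^*(x)-\hat h(x)|<L^2\sigma(x)$ for all $x\in\mathcal X$. When a class contains such a distribution, one can be selected measurably. It suffices to take the first fitting member of a countable subclass whose vectors $(h^*(x))_{x\in\mathcal X}$ are dense among those of the class. When no distribution fits, the estimators below are given arbitrary values.

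**Proof of Theorem 2(i).** The case $w=0$ is covered by Corollary 1. Let $w>0$ and $\Lambda=\Lambda_-$. Take as estimators the parameters $\rho^*,\theta^*$ of some $F^*\in\mathcal F$ which fits on $\{x_1,\dots,x_N\}$. By (14), F itself fits with probability tending to one, uniformly on $\mathcal F$. In that case,

$$|h(x_j)-h^*(x_j)|\le2L^2\sigma_j,\qquad j=1,\dots,N. \tag{15}$$

The rest of the argument is deterministic and symmetric in F and $F^*$, so we may assume $\rho\ge\rho^*$.

Let $R:=\kappa H_n$, where $\kappa\in(0,1)$ is chosen below. Let $P(t):=g(Re^t)-g^*(Re^t)$ and $\|P\|:=\max_{[0,1]}|P|$. The entire function P solves

$$\partial^2(\partial-\rho)^2(\partial-\rho^*)^2P=0.$$

The norm of a solution is a positive continuous function of $(\rho,\rho^*)$ and of its non-zero initial vector $(P(0),\dots,P^{(5)}(0))$. By compactness, this vector is bounded by $C\|P\|$. Hence $|P(t)|\le C\|P\|e^{C|t|}$ on ℂ. Adding the two remainders, we obtain

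$$|h(z)-h^*(z)|\le C\left(\|P\|+R^{\rho+\beta}\right)\max(|z|/R,\,R/|z|)^{C_1},\qquad z\in S_w(M),$$

where C and $C_1$ do not depend on κ.

Fix an integer $p\ge qC_1$ and let $W(z):=s^p(1+s)^{-2p}$ with $s=(z/R)^{1/q}$. Since $\operatorname{Re}s>0$, one has $|W|\le\min(|s|,1/|s|)^p$. Thus $f:=W\cdot(h-h^*)$ is bounded by $C(\|P\|+R^{\rho+\beta})$ on the sector, and $|f(x_j)|\le2L^2\sigma_j$ by (15).

For $x\in[R,eR]$, we have $W(x)\ge c$, and Lemma 5(c) gives $B(y(x))\le\exp(-c\kappa^{-1/q})$. Since $L^2e^{-cL/\log L}\le R^{\rho+\beta}$, Lemma 6(a) and (b) yield

$$\max_{[R,eR]}|h-h^*|\le C\exp(-c\kappa^{-1/q})\left(\|P\|+R^{\rho+\beta}\right),$$

with c and C independent of κ. Choose κ such that $C\exp(-c\kappa^{-1/q})\le1/2$. As $\|P\|\le\max_{[R,eR]}|h-h^*|+2MR^{\rho+\beta}$, we conclude that

$$\max_{[R,eR]}|h-h^*|\le CR^{\rho+\beta}.$$

Now take $\lambda=e^{1/4}$ and $T_i=h^*(\lambda^{i+1}R)-h^*(\lambda^iR)$. Lemma 1(ii) applies to this vector both for F and for $F^*$. Hence $|\rho-\rho^*|\le CR^\beta$ and $|\theta-\theta^*|\le CR^{\rho+\beta}$. The first bound implies $R^{\rho-\rho^*}\to1$, so the second one also holds with $\rho^*$ in place of ρ. ∎

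**Proof of Theorem 3(i).** Let $w_1,w_2,\dots$ enumerate the positive rationals. Let $\mathcal X_n$ consist of the points $x_j$ built with $\Lambda_-$ and one of $w_1,\dots,w_n$, and satisfying $L\sigma(x_j)\le1$. Let $\hat w$ be the largest of $w_1,\dots,w_n$ for which some $F^*\in\mathcal A_{\hat w}(\sqrt L/2)$ fits on $\mathcal X_n$. Define $\hat Q_n:=\exp h^*(\tau L)$.

Let $F\in\mathcal A_w(M)$. By (14), F fits on $\mathcal X_n$ with probability at least $1-2nNe^{-L^2/3}$. Fix a rational $w'\le w$ such that $\omega_{w'}(\tau)>\omega_w(\tau)-\varepsilon/2$. For large n, all the points $x_j$ associated with w′ belong to $\mathcal X_n$, and $\hat w\ge w'$ whenever F fits.

In that case, $f(z):=(h(z)-h^*(z))/z$ is holomorphic and bounded by $\sqrt L$ on $S_{w'}(\sqrt L/2)$, and $|f(x_j)|\le2L^2\sigma_j$. Lemma 6 and (13), used with w′, give

$$|h(\tau L)-h^*(\tau L)|\le\tau L(\sqrt L+1)\,n^{-\omega_{w'}(\tau)+o(1)},$$

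and the result follows. ∎

**Proof of Theorem 4.** Let $B_*:=B(y(\tau L))$. Since $1\le\tau L/x_j\le\tau\sqrt L$, Lemma 6(c) gives

$$\sum_j|\gamma_j|\sigma_j\le B_*n^{o(1)},\qquad|\gamma_1|\sigma_1\ge B_*e^{cL/\log L}. \tag{16}$$

Note also that $k_j^{-1/2}\le\sigma_j\le\sigma_1\le n^{-c}$.

By Rényi's representation, $\hat x_j=\sum_{l=k_j}^nE_l^*/l$, where the $E_l^*$ are independent standard exponential variables. In particular, $\mathbb E\hat x_j=x_j+O(\sigma_j^2)$. By Lemma 2 and Taylor's formula, with probability tending to one and for all j,

$$\hat h(x_j)-h(x_j)=h'(x_j)(\hat x_j-\mathbb E\hat x_j)+O(L^2\sigma_j^2).$$

Lemma 6(a) and (16) then yield

$$\tilde h_+(\tau L)-h(\tau L)=\sum_{l=1}^n\alpha_l(E_l^*-1)+O(LB_*),\qquad\alpha_l:=\frac1l\sum_{j:\,k_j\le l}\gamma_jh'(x_j).$$

Let $s_n^2:=\sum_l\alpha_l^2$. Minkowski's inequality gives $s_n\le C\sum_j|\gamma_j|\sigma_j\le B_*n^{o(1)}$. For a lower bound, (11) shows that $\log(\zeta_1/\zeta_2)\ge c/L$. Hence $x_1-x_2\ge c$ and $k_2\ge(1+c)k_1$. Keeping only the indices $k_1\le l<k_2$, and using $h'(x_1)\ge c/L$, we get

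$$s_n\ge c|\gamma_1|\sigma_1/L\ge B_*e^{cL/\log L}.$$

Thus $LB_*=o(s_n)$ and $\max_l|\alpha_l|\le C\sum_j|\gamma_j|\sigma_j^2=o(s_n)$. Lindeberg's theorem gives the asymptotic normality with normalization $s_n$. Besides, $s_n=n^{-\omega(\tau)+o(1)}$ by (13).

By Lemma 2, with probability tending to one, each difference quotient in $\hat s_n$ differs from $h'(x_j)$ by $O(\delta_n+L\sigma_1/\delta_n)=O(n^{-c})$. Minkowski's inequality gives $|\hat s_n-s_n|\le Cn^{-c}\sum_j|\gamma_j|\sigma_j=o(s_n)$. This proves the first two statements.

Finally, for fixed ε > 0, one has $|h(\tau L\pm\varepsilon)-h(\tau L)|\ge c\varepsilon/L$. Hence $V(\tau L-\varepsilon)\le\tilde Q_n\le V(\tau L+\varepsilon)$ with probability tending to one. Since V is ultimately strictly increasing, $1-F(V(x))=e^{-x}$ for large x, and the last statement follows. ∎

### 6.4 Lower bounds

Fix any $\rho_0\in(-M,-1/M)$ and let $h_0(x):=\log x-x^{\rho_0}$ for $x>0$. This defines a member of $\mathcal F_w(\beta,M)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$.

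**Lemma 7.** *Let $\Delta=\Delta_n$ be continuously differentiable on $[1,\infty)$, with*

$$|\Delta(x)|+|\Delta'(x)|\le L^{-2}(1\wedge\sigma(x))\ \text{ on }[1,3L],\qquad\sup_{x\ge3L}x|\Delta'(x)|\to0. \tag{17}$$

*Then $h_1:=h_0+\chi\Delta$ is increasing for large n. The total variation distance between the laws of the n-samples associated with $h_0$ and $h_1$ tends to zero.*

**Proof.** Monotonicity follows from $h_0'(x)\ge1/x$. Replace χΔ by $\bar\Delta(x):=\chi(x)\chi(3L-x)\Delta(x)$. This changes the sample only if $E_{n,n}>3L-2$, an event whose probability tends to zero.

Apply $h_0^{-1}\circ\log$ to the observations. The two laws become those of E and $E+\psi(E)$, where $x+\psi(x)=h_0^{-1}(h_0(x)+\bar\Delta(x))$ is a diffeomorphism of (0,∞). The function ψ vanishes outside [1,3L]. Since $1\le xh_0'(x)\le C$ and $x^2|h_0''(x)|\le C$ on $[1/2,\infty)$,

$$|\psi(x)|+|\psi'(x)|\le Cx\left(|\bar\Delta(x)|+|\bar\Delta'(x)|\right)\le CL^{-1}(1\wedge\sigma(x)).$$

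The squared Hellinger distance for one observation is therefore

$$\int_0^\infty\left(1-\sqrt{(1+\psi')e^{-\psi}}\right)^2e^{-x}dx\le\frac C{L^2}\int_1^{3L}\sigma^2(x)e^{-x}dx\le\frac C{nL}.$$

This is o(1/n), which proves the result. ∎

We combine Lemma 7 with Le Cam's two-point argument ([21], Chapter 2). If a parameter differs by at least $2\delta_n$ between $h_0$ and $h_1$, then every estimator has an error of at least $\delta_n$, under one of the two laws, with probability at least $1/2-o(1)$.

**Proof of Theorem 2(ii).** Let $R:=H_n$ and $p:=1-\rho_0-\beta$. If $w=0$, set $\Phi(x):=1-\chi(x/(3L))$. If $w>0$, set

$$\Phi(z):=\left(1-e^{-s}\right)^{\lceil pq\rceil},\qquad s=(3R/z)^{1/q}.$$

In the sector, $\operatorname{Re}s>0$, so that $|1-e^{-s}|\le2\wedge|s|$. On [1,3L], one has $s\ge L$. In both cases, it follows that

$$\begin{aligned}|\Phi(z)|&\le C\,(1\wedge|z/R|^{-p})&&\text{on }S_w(1),\\ |1-\Phi(x)|+|\Phi'(x)|&\le CL/n&&\text{on }[1,3L],\\ x|\Phi'(x)|&\le C\min(x/R,\,R/x)&&\text{on }[1,\infty).\end{aligned} \tag{18}$$

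For a small constant ε > 0, consider the two perturbations

$$U(z)=z^{\rho_0}\{1-(z/R)^\delta\},\ \ \delta=\varepsilon R^\beta,\qquad\text{and}\qquad U(z)=\delta\log(z/R),\ \ \delta=\varepsilon R^{\rho_0+\beta}.$$

For large n, $g_1:=h_0+U$ has the form required in **(C2)**. In the first case, ρ is increased by δ and $d_0=-R^{-\delta}\to-1$. In the second case, θ is increased by δ and $d=-\delta\log R\to0$.

Let $\Delta:=U\cdot(1-\Phi)$. On $(M,\infty)$, we have $h_1=g_1-U\Phi$. With $u=z/R$, both perturbations satisfy

$$|U(z)|\le\varepsilon R^{\rho_0+\beta}|\log u|\max(1,|u|^{\rho_0}).$$

The first line of (18) then gives $|U\Phi(z)|\le C\varepsilon|z|^{\rho_0+\beta}$. For ε small enough, the remainder bound of **(C2)** holds, since the second order parameter of $g_1$ is at least $\rho_0$.

It remains to check (17). The first part follows from the second line of (18), because U and U′ are bounded on [1,3L]. For the second part, the first perturbation satisfies $|U|+x|U'|\le Cx^{\rho_0/2}$. The second one satisfies $x|U'|=\delta$ and $x|U\Phi'|\le C\delta$. Lemma 7 thus applies, and the result holds with $c=\varepsilon/2$. ∎

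**Proof of Theorem 3(ii).** Take $\Lambda=\Lambda_-$ and

$$\Delta(z):=n^{-\varepsilon/2}z^{\rho_0+\beta}B\left((z/L)^{1/q}\right).$$

This function is real on the positive axis. Since $|B|\le1$ on the right half-plane, it is an admissible remainder in **(C2)**. Cauchy's inequality gives $x|\Delta'(x)|\le Cn^{-\varepsilon/2}$ for $x\ge2$.

For $x\in[1,3L]$, let $y=(x/L)^{1/q}$. The product rule gives $|yB'(y)|\le N\max_iB_i(y)$. By Lemma 5(a) and (5), uniformly on this interval,

$$|\Delta(x)|+|\Delta'(x)|\le n^{-\varepsilon/2-\omega(x/L)+o(1)}\le n^{-\varepsilon/2+o(1)}(1\wedge\sigma(x)).$$

Hence (17) holds. On the other hand, Lemma 5(c) gives

$$h_1(\tau L)-h_0(\tau L)\ge(\tau L)^{\rho_0+\beta}n^{-\omega(\tau)-\varepsilon/2}>2n^{-\omega(\tau)-\varepsilon}.$$

Lemma 7 and the two-point argument conclude the proof. ∎

### 6.5 Verification of (C2)

**Proof of Lemma 4.** We solve $v(1+\varphi(v))=z$ in the form $v=ze^t$, that is,

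$$t+\log(1+\varphi(ze^t))=0.$$

Let $z\in S_w(M)$ with M large. The second term is uniformly small on the disc $|t|\le(w'-w)/2$. By Rouché's theorem, there is exactly one root t(z) in this disc, and it is simple. It is therefore holomorphic in z, and real for real z.

The equation first gives $t(z)=O(|z|^\rho\log|z|)$. Substituting this bound and using ρ < β, we obtain

$$t(z)=-z^\rho(c_0+c_1\log z)+O(|z|^{\rho+\beta}).$$

By Cauchy's inequality, $v(1+\varphi(v))$ is strictly increasing for large real v. Hence $h(x)=\theta(\log x-\log\kappa+t(x))$ for large x, and **(C2)** holds after enlarging M. ∎
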